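\documentclass[envcountsect, envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\vbl}{\ensuremath{{\rm vbl}}}
\newcommand{\cl}{\ensuremath{{\rm cl}}}
\newcommand{\wk}{\ensuremath{{\rm wk}}}
\newcommand{\Sol}{\ensuremath{{\rm Sol}}}
\newcommand{\D}{\ensuremath{{\mathcal{D}}}}

\begin{document}
\pagestyle{headings}
\title{Unsatisfiable Linear $k$-CNFs Need Doubly Exponential Resolution Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  In a {\em linear} $k$-CNF formula, each clause has exactly $k$
  literals, and no two clauses share more than one variable. Such a
  formula can be unsatisfiable with only $2^{O(k)}$ clauses. Scheder
  showed that its treelike resolution refutations always have size
  doubly exponential in $k$, and conjectured the same for general
  resolution. We prove this conjecture: for large $k$, every
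  resolution refutation of every unsatisfiable linear $k$-CNF has
  more than $2^{2^{k/96}}$ clauses. This is optimal up to the constant
  $1/96$, and it requires no assumption on expansion or on the number
  of variables. The same bound holds for polynomial calculus with
  resolution over every field. Both results remain true if two
  variables may occur together in up to $k^2$ clauses, and so they
  apply to the formulas expressing van der Waerden's theorem for two
  colors. Finally, for linear $k$-CNFs with $2^{O(k)}$ clauses, we
  prove a doubly exponential lower bound on the size of
  sum-of-squares refutations.
\end{abstract}

\section{Introduction}

We regard a clause as a set of literals over distinct variables, and a
CNF as a finite set of clauses. In a $k$-CNF, all clauses have exactly
$k$ literals. We write $\vbl(C)$ and $\vbl(F)$ for the sets of
variables occurring in a clause $C$ and in a CNF $F$. If
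$|\vbl(C)\cap\vbl(D)|\leq 1$ whenever $C$ and $D$ are distinct clauses
of $F$, then $F$ is {\em linear}. Most of our arguments need less. For
an integer $t\geq 2$, call a $k$-CNF {\em $t$-thin} if any $t$
distinct variables occur together in at most $k^t$ of its clauses.\\

If $D_0\cup\{x\}$, $D_1\cup\{\bar{x}\}$ and $D_0\cup D_1$ are clauses
and $x\notin\vbl(D_0\cup D_1)$, then the third is the {\em resolvent}
of the first two on $x$. A {\em resolution refutation} of $F$ is a
sequence of clauses, ending with the empty clause, in which each
clause belongs to $F$ or is the resolvent of two earlier ones. Its
{\em size} is the number of clauses. It is {\em treelike} if each
member of the sequence is used at most once. A CNF has a refutation
exactly if it is unsatisfiable.\\

\textbf{Examples:} Linear $k$-CNFs are $2$-thin. For $k\geq 2$, so are
the {\em weakly linear} ones, where two clauses share at most one {\em
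  literal}. If two clauses share at most $b$ literals, the formula is
$(b+1)$-thin. The {\em van der Waerden formula} ${\rm vdW}(k,n)$ has
the clauses $\{x_i \mid i\in I\}$ and $\{\bar{x}_i \mid i\in I\}$ for
each $k$-term arithmetic progression $I\subseteq\{1,\dots,n\}$. It is
far from linear. It is $2$-thin, because two integers lie in at most
$\binom{k}{2}$ such progressions.

\subsection*{Previous Results}

Porschen, Speckenmeyer and Randerath~\cite{psr} asked whether a linear
$k$-CNF can be unsatisfiable for every $k$. Scheder~\cite{scheder07}
and Porschen, Speckenmeyer and Zhao~\cite{psz} showed that it can; the
analogous fact for hypergraph coloring is due to Erd\H{o}s and
Lov\'asz~\cite{el}. Two kinds of examples appear in~\cite{scheder07}.
One is explicit and is refuted by a case distinction, but its size is
a tower function of $k$. The other has $O(k^44^k)$ clauses with random
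signs, and is unsatisfiable by a union bound. That paper ends by
asking for explicit examples of moderate size.

In~\cite{scheder10}, Scheder showed that the minimum number of clauses
is $4^k$ up to a polynomial factor, and offered a reason why explicit
examples are hard to find: treelike refutations of weakly linear
$k$-CNFs have size at least $2^{2^{k/2-1}}$. He conjectured that
general resolution needs doubly exponential size,
too~\cite[Section~5]{scheder10}. General resolution can be
exponentially shorter than treelike resolution, and we know of no
earlier bound for it that holds for all linear $k$-CNFs and exceeds
$2^{O(k)}$.

The usual lower bound methods~\cite{cs,bp,bw} do not apply directly.
They rely on expansion, whereas a linear formula may contain, for
instance, all lines of a projective plane with $k$ points per line.
Also, the formula may be very large in terms of $k$. Then the
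size-width relation of~\cite{bw} gives nothing, and a random
restriction is likely to falsify a clause.

\subsection*{Our Contribution}

We prove Scheder's conjecture. For fixed $t$ and large $k$, every
resolution refutation of a $t$-thin $k$-CNF has size more than
$$
2^{2^{k/(12t^3)}}
$$
(Theorem~\ref{theorem-resolution}). Thus a condition on the overlap of
clauses, which can be checked in polynomial time, already rules out
short proofs. It follows that the shortest refutation of any linear
$k$-CNF has size $2^{2^{\Theta(k)}}$. It also follows that resolution
needs size doubly exponential in $k$ to refute ${\rm vdW}(k,n)$,
however large we take $n$. Theorem~\ref{theorem-pcr} extends the bound
to polynomial calculus with resolution, over every field.

For linear $k$-CNFs with at most $2^{ak}$ clauses, where $a$ is any
constant, we also obtain a doubly exponential bound for sum-of-squares
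refutations (Theorem~\ref{theorem-sos}). So any singly exponential
answer to the construction problem of~\cite{scheder07} is necessarily
a family of formulas with $m$ clauses that need proofs of size
$2^{m^{\Omega(1)}}$ in all three systems.\\

Here is the idea of the main proof. Given a short refutation, we fix
one random assignment $\alpha$. Call a clause weak if $\alpha$
satisfies few of its literals. Weak clauses may occur all over the
formula. But a short refutation looks at only few places, and near
each of them the weak clauses are confined to a small set of
variables. We walk backwards through the refutation, flipping
variables to satisfy the weak clauses nearby, and undoing the flips
once we have moved on. The main difficulty is that flips on the
variables of the current clause cannot be undone, so they may pile up
until they falsify a wide clause of the refutation. We prevent this
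with a weight function, and show by sampling that the variables of
large weight are covered by few clauses of the refutation.

Repairing a random assignment locally goes back to Beck~\cite{beck},
exponential weights to Erd\H{o}s and Selfridge~\cite{es}, and the
backward walk is the usual adversary argument~\cite{pudlak}. Our
closure plays the role that expansion-based closures play in the work
of Alekhnovich and Razborov~\cite{ar}.

\section{Preliminaries}
\label{section-prelim}

In Sections~\ref{section-prelim} to~\ref{section-pcr}, we fix $t\geq
2$ and assume that $k$ is sufficiently large in terms of $t$ alone.
Let $F$ be a $t$-thin $k$-CNF, and let $V$ be a finite set containing
all variables under consideration. A clause $C$ lies {\em inside}
$X\subseteq V$ if $\vbl(C)\subseteq X$. Define
$$
F[X] := \{C\in F \mid |\vbl(C)\cap X|\geq t\}\ , \qquad
N(X) := X\cup\vbl(F[X])\ .
$$
Both are monotone in $X$, and $F[X]$ contains all clauses of $F$ that
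lie inside $X$. Thinness is used only through the estimates
\begin{equation}
|F[X]|\leq k^t\binom{|X|}{t}\leq \frac{k^t|X|^t}{2}\ , \qquad
|N(X)|\leq k^{t+1}|X|^t\ .
\label{eq-thin}
\end{equation}
We need the following integer parameters:
\begin{gather*}
L := \left\lceil 2^{k/(12t^3)}\right\rceil+1\ , \qquad
g := 35kL\ , \qquad s := gL\ ,\\
h := k+k^{t+1}(ks)^t\ , \qquad W := 8hL\ .
\end{gather*}
Roughly, $2^L$ bounds the size of the refutation, $h$ bounds the
number of variables flipped in one step, and clauses with more than
$W$ literals count as wide.

\begin{lemma}
  We have $34LW<e^k$, and
  \begin{align}
    |F[N(X)]| &\leq 2^{k/3-2} &&\textnormal{if } |X|\leq gW+h\ ,
    \label{eq-two-steps}\\
    |F[X]| &\leq 2^{k/6-t} &&\textnormal{if } |X|\leq 3W\ .
    \label{eq-one-step}
  \end{align}
\label{lemma-parameters}
\end{lemma}

\textbf{Proof.} Let $\tilde{O}$ hide a polynomial in $k$ that depends
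only on $t$. Then $h=\tilde{O}(L^{2t})$, $W=\tilde{O}(L^{2t+1})$ and
$gW+h=\tilde{O}(L^{2t+2})$. This gives the first claim.
By~(\ref{eq-thin}), the left side of~(\ref{eq-two-steps}) is
$\tilde{O}(L^{(2t+2)t^2})$, which is $\tilde{O}(2^{k/4})$ since
$2t+2\leq 3t$. The left side of~(\ref{eq-one-step}) is
$\tilde{O}(L^{(2t+1)t})$, which is $\tilde{O}(2^{5k/48})$.
$\hfill\Box$

\section{Repairing a Random Assignment}
\label{section-repair}

In this section, $\D$ is an arbitrary nonempty set of at most $2^L$
clauses over $V$. Later it will come from a refutation. A clause
$D\in\D$ is {\em narrow} if $|D|\leq W$, and {\em wide} otherwise. For
narrow $D$ let $P_D:=\vbl(D)$, and for wide $D$ let $P_D$ be a fixed
set of $W$ variables of $D$.

\subsection{Choosing the Assignment}

Given $\alpha:V\rightarrow\{0,1\}$ and a clause $D$, let $T(D)$ be the
set of variables whose literal in $D$ is true under $\alpha$. A clause
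$C\in F$ is {\em weak} if $|T(C)|<k/6$, and {\em strong} otherwise.
These two words always refer to clauses of $F$.

\begin{lemma}
  There is an assignment $\alpha$ with the following properties.
  \begin{enumerate}
  \item[(a)] $|T(D)\cap P_D|\geq W/4$ for every wide $D\in\D$.
  \item[(b)] If $P$ is a union of at most $g$ of the sets $P_D$, then
    there is a set $A$ of at most $h-k$ variables such that every weak
    clause in $F[N(P\cup A)]$ lies inside $A$.
  \end{enumerate}
\label{lemma-alpha}
\end{lemma}

\textbf{Proof.} Choose $\alpha$ uniformly at random. By Hoeffding's
inequality, (a) fails with probability at most $2^Le^{-W/8}<1/2$.

Fix a set $P$ as in (b). For a sequence $C_1,\dots,C_j$ of clauses of
$F$, write $Y_i:=\vbl(\{C_1,\dots,C_i\})$, with $Y_0=\emptyset$. Call
the sequence a {\em chain} if
$$
C_i\in F[N(P\cup N(Y_{i-1}))]\setminus F[Y_{i-1}]
\qquad\textnormal{for } i=1,\dots,j\ .
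$$
This notion does not depend on $\alpha$. For $i\leq s$ we have
$|N(Y_i)|\leq h-k$ by~(\ref{eq-thin}). Since $|P|\leq gW$,
inequality~(\ref{eq-two-steps}) shows that there are at most
$2^{(k/3-2)s}$ chains of length $s$.

In a chain, $C_i$ has at least $k-t+1$ literals over variables outside
$Y_{i-1}$. If $C_i$ is weak, fewer than $k/6$ of these are true. This
has probability at most
$$
2^{t-1-k}\sum_{\ell\leq k/6}\binom{k}{\ell}
\leq 2^{t-1-k+0.66k}\leq 2^{-k/3}\ .
$$
For different $i$, these events concern disjoint sets of variables.
Hence a chain of $s$ weak clauses exists with probability at most
$4^{-s}$. There are at most $2^{gL}+1=2^s+1$ choices for $P$. So we
can pick $\alpha$ such that (a) holds and no $P$ has a chain of $s$
weak clauses.

Now, given $P$, take a longest chain $C_1,\dots,C_j$ of weak clauses,
possibly empty, and set $A:=N(Y_j)$. Since $j<s$, we have $|A|\leq
h-k$. A weak clause in $F[N(P\cup A)]$ belongs to $F[Y_j]$, as it
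would otherwise extend the chain. Therefore it lies inside $A$.
$\hfill\Box$\\

From now on, $\alpha$ is fixed as in the lemma. For $K\subseteq V$,
let $\alpha^K$ arise from $\alpha$ by flipping the variables in $K$.
Note that
\begin{equation}
\alpha^K \textnormal{ falsifies } D \quad\Longleftrightarrow\quad
K\cap\vbl(D)=T(D)\ .
\label{eq-falsify}
\end{equation}

\subsection{Safe Sets}

For $X\subseteq V$, $D\in\D$ and $x\in V$, define the weights
$$
w_D(X):=2^{|P_D\cap X|/h}\ ,\qquad
w_x(X):=\sum_{D:\, x\in P_D}w_D(X)\ ,\qquad
\Phi(X):=\sum_{D\in\D}w_D(X)\ .
$$
They are monotone in $X$, and $w_x(\emptyset)\leq\Phi(\emptyset)\leq
2^L$.

\begin{definition}
  A set $K\subseteq V$ is {\em safe} if
  \begin{enumerate}
  \item[(S1)] $T(C)\not\subseteq K$ for every strong clause $C$, and
  \item[(S2)] $\Phi(Q)\leq 2^L(1+|Q|/h)$ for every $Q\subseteq K$.
  \end{enumerate}
  For $X\subseteq V$, let $\Sol(X)$ be the family of safe sets
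  $K\subseteq X$ such that $\alpha^K$ satisfies every weak clause
  inside $X$.
\end{definition}

The empty set is safe, and so is every subset of a safe set. Hence
$\Sol(\emptyset)=\{\emptyset\}$, and
\begin{equation}
X\subseteq X' \textnormal{ and } K\in\Sol(X')
\quad\Longrightarrow\quad K\cap X\in\Sol(X)\ .
\label{eq-restrict}
\end{equation}
By (S1), flipping a safe set leaves all strong clauses satisfied. The
same is true for wide clauses:

\begin{lemma}
  If $K$ is safe and $D\in\D$ is wide, then $T(D)\not\subseteq K$.
\label{lemma-wide}
\end{lemma}

\textbf{Proof.} Otherwise Lemma~\ref{lemma-alpha}(a) provides a set
$Q\subseteq K\cap P_D$ of size $W/4=2hL$. Then
$2^{2L}=w_D(Q)\leq\Phi(Q)\leq 2^L(1+2L)$, which is false for $L\geq
3$. $\hfill\Box$

\subsection{Closures and Extensions}

Suppose that some variables of $X$ have been flipped. We will avoid
making new flips in the set
$$
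\Gamma(X):=N(X)\cup\{x\in V \mid w_x(X)>2^L\}\ .
$$
Observe that $\Gamma$ is monotone, $X\subseteq\Gamma(X)$ and
$\Gamma(\emptyset)=\emptyset$.

\begin{definition}
  Let $P\subseteq V$. A set $X\subseteq V$ is {\em $P$-closed} if
  every weak clause in $F[P\cup\Gamma(X)]$ lies inside $X$. Let
  $\wk(X)$ be the set of variables of the weak clauses inside $X$. We
  call $X$ {\em small} if $|X|\leq 3W$ and $|\wk(X)|\leq h$.
\end{definition}

The set $V$ is $P$-closed, and by monotonicity an intersection of
$P$-closed sets is $P$-closed. So every $K\subseteq V$ has a least
$P$-closed superset, which we denote by $\cl_P(K)$. It is monotone in
both $P$ and $K$, and $\cl_\emptyset(\emptyset)=\emptyset$. Subsets of
small sets are small.

\begin{lemma}
  Let $P$ be a union of at most two of the sets $P_D$. If $K\subseteq
  P$ is safe and $Z\subseteq P$ has at most $k$ elements, then
  $\cl_P(K\cup Z)$ is small.
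\label{lemma-small}
\end{lemma}

\textbf{Proof.} Since $|K|\leq 2W$, condition (S2) gives $\Phi(K)\leq
17L2^L$. Let
$$
H:=\{x\in V \mid w_x(K)>2^{L-1}\}\ .
$$
From $\sum_x w_x(K)\leq W\Phi(K)$ we get $|H|\leq 34LW<e^k$. Draw
$D\in\D$ with probability $w_D(K)/\Phi(K)$. Each $x\in H$ belongs to
$P_D$ with probability more than $1/(34L)$, so $34kL$ independent
draws all miss $x$ with probability at most $e^{-k}$. Thus some $34kL$
draws cover $H$. Consequently, there is a union $P^*$ of at most $g$
sets $P_D$ with $P\cup H\subseteq P^*$.

Let $A$ be the set that Lemma~\ref{lemma-alpha}(b) gives for $P^*$,
and put $X:=K\cup Z\cup A$. As $|X\setminus K|\leq h$, we have
$w_x(X)\leq 2w_x(K)$ for all $x$. Therefore $\Gamma(X)\subseteq
N(X)\cup H$. Since $X\subseteq P^*\cup A$, it follows that
$$
P\cup\Gamma(X)\subseteq N(P^*\cup A)\ .
$$
So every weak clause in $F[P\cup\Gamma(X)]$ lies inside $A$. This
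shows that $X$ is $P$-closed and that $\wk(X)\subseteq A$. Moreover,
$|X|\leq 2W+h\leq 3W$. Hence $X$ is small, and it contains
$\cl_P(K\cup Z)$. $\hfill\Box$\\

The next lemma extends a repair from a closed set to a larger set. One
and the same extension works for all repairs, which will matter in
Section~\ref{section-pcr}.

\begin{lemma}
  Let $X$ be $P$-closed and let $X'\supseteq X$ be small. Then there
  is a set $B\subseteq X'\setminus(P\cup X)$ such that $K\cup
  B\in\Sol(X')$ for every $K\in\Sol(X)$.
\label{lemma-extension}
\end{lemma}

\textbf{Proof.} Let $U:=\wk(X')\setminus(P\cup\Gamma(X))$, and let $B$
be a uniformly random subset of $U$. We define a bad event for two
kinds of clauses $C\in F[X']$.
\begin{itemize}
\item Let $C$ be weak and inside $X'$, but not inside $X$. The bad
  event is that $\alpha^B$ satisfies no literal of $C$ over $U$. Since
  $X$ is $P$-closed, at most $t-1$ variables of $C$ are in
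  $P\cup\Gamma(X)$, and the others are in $U$. The probability is at
  most $2^{t-1-k}$.
\item Let $C\in F[X']\setminus F[X]$ be strong. The bad event is
  $T(C)\setminus X\subseteq B$. Since $|T(C)\setminus X|\geq k/6-t+1$,
  the probability is at most $2^{t-1-k/6}$.
\end{itemize}
By~(\ref{eq-one-step}), we can fix $B$ such that no bad event occurs.
Let $K\in\Sol(X)$. The assignment $\alpha^{K\cup B}$ agrees with
$\alpha^K$ on $X$ and with $\alpha^B$ on $U$, so it satisfies every
weak clause inside $X'$. It remains to show that $K\cup B$ is safe.

For (S1), let $C$ be strong. If $C\in F[X]$, then
$\vbl(C)\subseteq\Gamma(X)$ is disjoint from $B$, and
$T(C)\not\subseteq K$. If $C\in F[X']\setminus F[X]$, then $T(C)$ has
an element outside $X\cup B$ by the choice of $B$. If $C\notin F[X']$,
then $T(C)\not\subseteq X'$, because $|T(C)|\geq k/6\geq t$. In each
case $T(C)\not\subseteq K\cup B$.

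For (S2), let $Q\subseteq K$ and $B'\subseteq B$. Then $|B'|\leq h$,
and every $x\in B'$ satisfies $w_x(Q)\leq w_x(X)\leq 2^L$, as
$x\notin\Gamma(X)$. Using $2^u\leq 1+u$ for $0\leq u\leq 1$, we obtain
\begin{align*}
\Phi(Q\cup B')
&\leq \sum_{D\in\D}w_D(Q)\left(1+\frac{|P_D\cap B'|}{h}\right)\\
&= \Phi(Q)+\frac{1}{h}\sum_{x\in B'}w_x(Q)
\ \leq\ 2^L\left(1+\frac{|Q|+|B'|}{h}\right)\ .
\end{align*}
Since $Q$ and $B'$ are disjoint, this is (S2). $\hfill\Box$

\section{The Lower Bound for Resolution}

\begin{theorem}
  For every $t\geq 2$ there is a $k_0$ such that for $k\geq k_0$,
  every resolution refutation of a $t$-thin $k$-CNF has size more than
  $2^{2^{k/(12t^3)}}$.
\label{theorem-resolution}
\end{theorem}

\textbf{Proof.} Suppose that $F$ has a refutation of at most this
size. Let $\D$ consist of its clauses, together with the unit clause
$\{x\}$ for every variable $x$ on which it resolves. Then $|\D|\leq
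2^L$, so Section~\ref{section-repair} applies. For a clause $D$ of the
refutation, put
$$
X_D:=\cl_{\vbl(D)}(T(D))\ .
$$
Call $D$ {\em alive} if it is narrow and $\alpha^K$ falsifies $D$ for
some $K\in\Sol(X_D)$.

The empty clause is alive, with $X_D=K=\emptyset$. No clause $C\in F$
is alive. Indeed, if $C$ is strong, then $\alpha^K$ satisfies $C$ for
every safe $K$. If $C$ is weak, then it lies inside $X_C$, because
$C\in F[\vbl(C)]$, and so $\alpha^K$ satisfies $C$ for every
$K\in\Sol(X_C)$. We reach a contradiction by showing that every alive
resolvent has an alive premise.

Let $D$ be a resolvent on $x$, and let $K\in\Sol(X_D)$ show that $D$
is alive. By~(\ref{eq-falsify}), $T(D)$ is a subset of $K$, hence
safe. Define
$$
P':=\vbl(D)\cup\{x\}\ ,\qquad X':=\cl_{P'}(T(D)\cup\{x\})\ .
$$
Then $X_D\subseteq X'$, and $X'$ is small by Lemma~\ref{lemma-small}.
Lemma~\ref{lemma-extension}, with $P=\vbl(D)$, gives a set $K'=K\cup
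B\in\Sol(X')$ where $B\cap\vbl(D)=\emptyset$. So $\alpha^{K'}$
falsifies $D$, and therefore also one of its two premises, say $D'$.
We have $\vbl(D')\subseteq P'$, and by~(\ref{eq-falsify}),
$$
T(D')=K'\cap\vbl(D')\subseteq T(D)\cup\{x\}\ .
$$
Thus $D'$ is narrow by Lemma~\ref{lemma-wide}, and $X_{D'}\subseteq
X'$. By~(\ref{eq-restrict}), the set $K'':=K'\cap X_{D'}$ belongs to
$\Sol(X_{D'})$. As $T(D')\subseteq X_{D'}$, we still have
$K''\cap\vbl(D')=T(D')$. Hence $D'$ is alive. $\hfill\Box$

\begin{corollary}
  Let $r(k)$ be the least size of a resolution refutation of an
  unsatisfiable linear $k$-CNF. For large $k$,
$$
2^{2^{k/96}} < r(k) \leq 2^{2k^22^k}\ .
$$
  The same holds for weakly linear $k$-CNFs.
\end{corollary}

\textbf{Proof.} The lower bound is the case $t=2$. By~\cite[Section
2]{scheder10}, some unsatisfiable linear $k$-CNF has $n<2k^22^k$
variables. Every unsatisfiable CNF with $n$ variables has a refutation
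of size less than $2^{n+1}$. $\hfill\Box$

\begin{corollary}
  For large $k$ and every $n$, each resolution refutation of ${\rm
    vdW}(k,n)$ has size more than $2^{2^{k/96}}$.
\end{corollary}

For comparison, the best lower bound we know on the least $n$ for
which ${\rm vdW}(k,n)$ is unsatisfiable is
$k^{\Omega(k)}$~\cite{openai}.

\section{Polynomial Calculus}
\label{section-pcr}

Polynomial calculus with resolution, or PCR~\cite{cei,abrw}, works
with polynomials over a field $\mathbb{F}$ that have one indeterminate
for each literal. A clause $D$ is represented by the monomial
$m_D:=\prod_{u\in D}\bar{u}$, which is $1$ if $D$ is false and $0$
otherwise. The axioms are $m_C$ for $C\in F$, and $u^2-u$ and
$u+\bar{u}-1$ for all literals $u$. A refutation is a sequence of
polynomials, ending with $1$, in which each line is an axiom, a linear
combination of two earlier lines, or the product of an earlier line
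and a literal. Its {\em size} is the total number of monomials in all
lines.

\begin{theorem}
  For every $t\geq 2$ there is a $k_0$ such that for $k\geq k_0$ and
  over every field, every PCR refutation of a $t$-thin $k$-CNF has
  size more than $2^{2^{k/(12t^3)}}$.
\label{theorem-pcr}
\end{theorem}

We use the method of Alekhnovich and Razborov~\cite{ar}, see
also~\cite{mn,cdnpr}: we build a linear operator that sends every line
to $0$ but does not send $1$ to $0$. Its usual input is expansion,
which we replace by the lemmas of Section~\ref{section-repair}.

Suppose that $F$ has a refutation of size at most $2^{2^{k/(12t^3)}}$,
without zero lines. As a function on assignments, each of its
monomials is either zero or equal to $m_D$ for a unique clause $D$.
Let $\D$ consist of these clauses, together with $\{x\}$ whenever some
line is multiplied by $x$ or $\bar{x}$. Then $|\D|\leq 2^L$, and
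Section~\ref{section-repair} applies.

We identify a polynomial $p$ with the function $K\mapsto p(\alpha^K)$
on the subsets of $V$. For $Q\subseteq V$, let $y_Q(K)$ be $1$ if
$Q\subseteq K$ and $0$ otherwise, and write $y_x$ for $y_{\{x\}}$. The
$y_Q$ form a basis of all $\mathbb{F}$-valued functions on the subsets
of $V$. Every literal equals $y_x$ or $1-y_x$ for some $x$, and
by~(\ref{eq-falsify}),
\begin{equation}
m_D=y_{T(D)}\prod_{x\in\vbl(D)\setminus T(D)}(1-y_x)\ .
\label{eq-monomial}
\end{equation}

Fix a linear order $\prec$ on the subsets of $V$ in which each set
comes after its proper subsets. Call $Q\subseteq X$ {\em
  $X$-standard} if no linear combination of the $y_{Q'}$ with
$Q'\subseteq X$ and $Q'\prec Q$ agrees with $y_Q$ on $\Sol(X)$. The
restrictions of the $y_Q$ with $X$-standard $Q$ form a basis of the
functions on $\Sol(X)$. So for each function $f$, exactly one linear
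combination $R_X(f)$ of these $y_Q$ agrees with $f$ on $\Sol(X)$.
Write $\cl$ for $\cl_\emptyset$, and define a linear operator $R$ by
$$
R(y_Q):=R_{\cl(Q)}(y_Q)\ .
$$

\begin{lemma}
  Let $X'$ be small and $\emptyset$-closed. If $f$ is a linear
  combination of the $y_Q$ with $Q\subseteq X'$, then
  $R(f)=R_{X'}(f)$.
\label{lemma-reduction}
\end{lemma}

\textbf{Proof.} We may assume that $f=y_Q$. Let $X:=\cl(Q)\subseteq
X'$. The values of $y_Q$ and $R_X(y_Q)$ at $K$ depend only on $K\cap
X$, so by~(\ref{eq-restrict}) these functions agree on $\Sol(X')$. It
remains to show that every $X$-standard set $S$ is $X'$-standard.

Suppose that $y_S=\sum c_{S'}y_{S'}$ on $\Sol(X')$, where the sum is
over $S'\subseteq X'$ with $S'\prec S$. Take $B$ from
Lemma~\ref{lemma-extension}, and evaluate at $K\cup B$ for
$K\in\Sol(X)$. This gives
$$
y_S(K)=\sum_{S':\ S'\setminus X\subseteq B}c_{S'}\,y_{S'\cap X}(K)
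\qquad\textnormal{for all } K\in\Sol(X)\ .
$$
Since $S'\cap X\preceq S'\prec S$, the set $S$ is not $X$-standard.
$\hfill\Box$\\

\textbf{Proof of Theorem~\ref{theorem-pcr}.} We have $R(1)=1$, because
$\cl(\emptyset)=\emptyset$ and $\Sol(\emptyset)=\{\emptyset\}$. We
obtain a contradiction by showing inductively that $R(p)=0$ for each
line $p$.

The axioms $u^2-u$ and $u+\bar{u}-1$ are the zero function. For a line
$m_C$ with $C\in F$, the set $X':=\cl(\vbl(C))$ is small, by
Lemma~\ref{lemma-small} with $K=\emptyset$ and $Z=P=\vbl(C)$. Whether
$C$ is weak or strong, $m_C$ vanishes on $\Sol(X')$. So
$R(m_C)=R_{X'}(m_C)=0$. Linear combinations are handled by linearity.

Finally, let a line $p$ with $R(p)=0$ be multiplied by $x$ or
$\bar{x}$. It suffices to show that $R(y_xp)=0$.
By~(\ref{eq-monomial}), $p$ is a linear combination of functions $y_Q$
with $T(D)\subseteq Q\subseteq\vbl(D)$ for some $D\in\D$. We claim
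that each of them satisfies
\begin{equation}
R(y_xy_Q)=R(y_xR(y_Q))\ .
\label{eq-product}
\end{equation}
If $Q$ is not safe, then $y_Q$ and $y_xy_Q=y_{Q\cup\{x\}}$ vanish on
all safe sets, and both sides are $0$. If $Q$ is safe, then $D$ is
narrow by Lemma~\ref{lemma-wide}. Lemma~\ref{lemma-small} with
$P=P_D\cup\{x\}$ shows that $X':=\cl(Q\cup\{x\})$ is small. Since
$y_Q$ and $R_{X'}(y_Q)$ agree on $\Sol(X')$, we have
$R_{X'}(y_xy_Q)=R_{X'}(y_xR_{X'}(y_Q))$. By
Lemma~\ref{lemma-reduction}, this is~(\ref{eq-product}). Summing over
$Q$ yields $R(y_xp)=R(y_xR(p))=0$. $\hfill\Box$

\section{Small Linear Formulas and Sums of Squares}

A {\em sum-of-squares refutation} of $F$ consists of real polynomials
$f_C$ and $p_i$ in the literals such that
\begin{equation}
\sum_{C\in F}f_C\,m_C+\sum_i p_i^2=-1
\label{eq-sos}
\end{equation}
holds for all truth assignments. Its {\em size} is the number of
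distinct monomials in the $f_C$ and $p_i$. For this system, our result
needs linearity and a bound on the number of clauses.

\begin{theorem}
  For every $a\geq 1$ there are $\delta>0$ and $k_0$ such that for
  $k\geq k_0$, every sum-of-squares refutation of a linear $k$-CNF
  with at most $2^{ak}$ clauses has size more than $2^{2^{\delta k}}$.
\label{theorem-sos}
\end{theorem}

The reason is that a random restriction turns every such formula $F$
into an expander. Let $q:=2^{-2a-4}$ and $r:=\lfloor
e^{qk/10}\rfloor$. Let $\rho$ be the partial assignment that sets each
variable independently with probability $q$, to a uniformly random
value. A clause {\em survives} if $\rho$ does not satisfy it.
Asymptotic notation refers to $k\rightarrow\infty$ with $a$ fixed.

\begin{lemma}
  Let $F$ be a linear $k$-CNF with $|F|\leq 2^{ak}$. With probability
  $1-o(1)$, every set $G\subseteq F$ of at most $r$ surviving clauses
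  has $|\vbl(G)|\geq 0.9k|G|$.
\label{lemma-expander}
\end{lemma}

\textbf{Proof.} Call $G\subseteq F$ {\em crowded} if it is
inclusion-minimal with $|\vbl(G)|<0.9k|G|$. Let $G$ be crowded and
$j:=|G|$. Then $j\geq 2$ and $|\vbl(G)|\geq 0.9k(j-1)\geq 0.45kj$.
Each variable of $G$ independently satisfies some clause of $G$ with
probability at least $q/2$. So all clauses of $G$ survive with
probability at most $e^{-0.225qkj}$.

Next, we count the crowded sets of size $j$. By minimality, each $C\in
G$ has more than $0.1k$ variables that occur in other clauses of $G$.
Choose one such clause for each of these variables. By linearity, the
chosen clauses are distinct. Now mark each clause of $G$ independently
with probability $\pi:=100\ln k/k$. The probability that fewer than
two of the clauses chosen for $C$ are marked is at most
$k(1-\pi)^{0.1k-1}\leq 1/k$. Let $G_0$ consist of the marked clauses
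and of the clauses $C$ for which this happens. Every clause of $G$ has
two variables in $\vbl(G_0)$, and for some outcome $|G_0|\leq 101j\ln
k/k$.

There are at most $(|F|+1)^{101j\ln k/k}=k^{O(j)}$ choices for such a
set $G_0$. Two variables determine a clause, so each choice leaves at
most $(kj)^{2j}$ possibilities for $G$. Hence the probability that
some crowded set of at most $r$ clauses survives entirely is at most
$$
\sum_{j=2}^{r}\left(k^{O(1)}r^2e^{-0.225qk}\right)^j=o(1)\ .
$$
Every set violating the claim contains a crowded set. $\hfill\Box$\\

\textbf{Proof of Theorem~\ref{theorem-sos}.} Let $\delta:=q/10$ and
$d:=\lfloor r/10\rfloor$, and suppose that~(\ref{eq-sos}) has size at
most $2^{2^{\delta k}}$. The probability that some monomial in more
than $d$ variables is not set to $0$ is at most $2^{2^{\delta
    k}}(1-q/2)^d=o(1)$. The probability that $\rho$ sets at least
$k/2$ variables of some clause is at most $2^{ak}2^kq^{k/2}=2^{-k}$.
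Fix $\rho$ such that neither event occurs and the conclusion of
Lemma~\ref{lemma-expander} holds, and apply it to~(\ref{eq-sos}). As
functions of the unset variables, all $f_C$ and $p_i$ now have degree
at most $d$, and $m_C=0$ unless $C$ survives.

For a set $G$ of surviving clauses, let $\partial G$ be the set of
unset variables that occur in an odd number of them. If $|G|\leq r$,
then at least $2|\vbl(G)|-k|G|\geq 0.8k|G|$ variables occur exactly
once in $G$, and at most $0.5k|G|$ of these are set. Thus
\begin{equation}
|\partial G|\geq|G|\qquad\textnormal{if } |G|\leq r\ .
\label{eq-boundary}
\end{equation}

The rest is the argument of Grigoriev~\cite{grigoriev} and
Schoenebeck~\cite{schoenebeck}. For a set $S$ of unset variables, let
$z_S:=\prod_{x\in S}(-1)^x$. For each surviving $C$, choose
$b_C\in\{-1,1\}$ such that $z_{\partial\{C\}}=-b_C$ when $C$ is false.
Define a linear functional $E$ by $E(z_S):=\prod_{C\in G}b_C$ if
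$S=\partial G$ for some $G$ with $|G|\leq r/2$, and $E(z_S):=0$
otherwise. Applying~(\ref{eq-boundary}) to the symmetric difference
$G\triangle G'$ of two such sets shows that $G$ is unique, and that
\begin{equation}
E(z_{S\triangle S'})=E(z_S)E(z_{S'})\quad\textnormal{if }
E(z_S),E(z_{S'})\neq 0 \textnormal{ and } |S\triangle S'|\leq r/2\ .
\label{eq-multiplicative}
\end{equation}

By~(\ref{eq-multiplicative}), the condition $E(z_{S\triangle S'})\neq
0$ is an equivalence relation on the sets of size at most $d$. Within
the class of $S_0$, we have $E(z_Sz_{S'})=E(z_{S\triangle
  S_0})E(z_{S'\triangle S_0})$. So the matrix $(E(z_Sz_{S'}))$ is
block diagonal with positive semidefinite blocks, and $E(p_i^2)\geq
0$.

Also by~(\ref{eq-multiplicative}),
$E(b_Cz_{\partial\{C\}}z_S)=E(z_S)$ whenever $C$ survives and
$|S|\leq d+k$. Since $b_Cz_{\partial\{C\}}m_C=-m_C$, this gives
$E(f_Cm_C)=-E(f_Cm_C)$, so $E(f_Cm_C)=0$. As $E(1)=1$, applying $E$
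to~(\ref{eq-sos}) yields $0\leq -1$. $\hfill\Box$

\section{Conclusion}

Every unsatisfiable linear $k$-CNF needs refutations of size
$2^{2^{\Omega(k)}}$, in resolution and in PCR. We do not know the best
constant in the upper exponent. For resolution it lies between $1/96$
and $1$, while the treelike bound of~\cite{scheder10} has $1/2$. It is
also open whether Theorem~\ref{theorem-sos} holds without the bound on
the number of clauses.

The problem of constructing unsatisfiable linear $k$-CNFs with
$2^{O(k)}$ clauses explicitly remains unsolved. Our results restrict
how a solution can look: its correctness proof cannot translate into
short resolution, polynomial calculus or sum-of-squares refutations.

\end{document}
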